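# On the Exactness of the Square-Root Penalty Function for Stochastic Control with Almost Sure Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalty functions for the finite-horizon control of a possibly degenerate diffusion whose state must satisfy inequality constraints at all times with probability one. The data are bounded and Lipschitz, the constraints are twice differentiable with bounded derivatives, and the problem is assumed to be calm. We prove calmness when, near the boundary, the controller can switch off the noise and follow a smooth inward field. For calm problems, the expected square root of the $L^2$ norm of the violation is an exact penalty. More generally, for $q\ge0$ and $0<\theta\le1$, the expected $\theta$th power of the integrated $q$th power of the violation is exact for all such problems if and only if $\theta\le1/(q+2)$. For all remaining exponents we determine the sharp rate of convergence, which is exponential or polynomial. One problem with smooth data attains all these rates, and no bounded running penalty is exact for it.

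**Keywords:** stochastic control, state constraint, exact penalty function, square-root penalty, smoothing method, error estimate

## 1. Introduction

Consider

$$
\begin{aligned}
(\mathrm P):\ \min\ & f(\pi)=E\int_0^1\ell(X_t,u_t)\,dt\\
\text{s.t. }& dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\quad X_0=x_0,\\
& g_i(X_t)\le0\ \text{ for all } t\in[0,1]\text{ almost surely},\quad i=1,\dots,m.
\end{aligned}
$$

A *policy* $\pi$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $(W_t)_{t\ge0}$, and a progressively measurable process $u$ with values in a compact metric space $U$. Let

$$K=\{x\in R^n\mid g_i(x)\le0,\ i=1,\dots,m\},$$

and let $f^*$ be the infimum in (P). Throughout, $x_0\in K$ and the following holds.

**(A1)** The functions $b,\sigma,\ell$ are bounded, Borel, and Lipschitz in $x$ uniformly in $u$. Each $g_i$ belongs to $C_b^2$, that is, it is bounded and has bounded continuous derivatives up to order two.

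In nonlinear programming, exact penalty functions go back to Zangwill [1], and their exactness is closely tied to calmness [2]. Wu et al. [3] and Meng, Dang and Yang [4] smoothed penalties of lower order, in the latter case $f+\rho\sum_i\sqrt{g_i^+}$, where $g_i^+=\max\{g_i,0\}$. The experiments in [4] include discretizations of constraints indexed by an interval. This suggests asking which order a penalty must have for a continuum of constraints. We answer the question when the constraints are indexed by time and by the outcome of a noise.

For deterministic control, Dolgopolik [5] proved exactness of the $L^\infty$ penalty under constraint qualifications, and of $L^p$ penalties under further conditions. Cannarsa et al. [6] obtained an exact distance penalty for regular variational problems. Capuzzo-Dolcetta and Lions [7] studied the penalty limit for first-order Hamilton–Jacobi equations. Massiani et al. [8] showed that a finite penalty on failure suffices for deterministic systems with bounded time to failure.

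For diffusions, the constrained value function is characterized as a viscosity solution in [9–11], and through a level set of an auxiliary problem in [12]. We know of no earlier exactness threshold or sharp rate for the penalties below in this setting.

Let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $t=1$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The square-root penalty function for (P) is

$$F(\pi,\rho)=f(\pi)+\rho\sum_{i=1}^mE\sqrt{\|g_i^+(X)\|}.\tag{1}$$

It is the case $q=2$, $\theta=1/4$ of $f+\rho\Phi_{q,\theta}$, where

$$\Phi_{q,\theta}(\pi)=\sum_{i=1}^mE\left[\Big(\int g_i^+(X_t)^q\,d\mu(t)\Big)^{\theta}\right],\qquad q\ge0,\quad0<\theta\le1.\tag{2}$$

We use the convention $0^0=0$, so $q=0$ measures the duration of the violation. Define the error

$$e_{q,\theta}(\rho)=f^*-\inf_\pi\{f(\pi)+\rho\Phi_{q,\theta}(\pi)\}\ge0,$$

where the infimum is over all policies. The penalty is *exact* if $e_{q,\theta}(\rho_0)=0$ for some $\rho_0$. For $\rho>\rho_0$, the penalty problem and (P) then have the same optimal value and the same optimal policies.

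We determine the worst-case order of $e_{q,\theta}$ over calm problems (Definition 2.1) for every $q$ and $\theta$. Table 1 lists some cases.

*Table 1.* Sharp errors for calm problems satisfying (A1).

| Penalty under the expectation | Error |
|---|---|
| $\Vert g^+\Vert^k$, $0<k\le1/2$ | exact |
| $\Vert g^+\Vert^k$, $1/2<k\le2/3$ | $e^{-\Theta(\rho)}$ |
| duration of the violation | $e^{-\Theta(\rho)}$ |
| $\Vert g^+\Vert$ or $\int\sqrt{g^+}\,d\mu$ | $\rho^{-2}$ |
| $\int g^+d\mu$ | $\rho^{-1}$ |
| $\int(g^+)^2d\mu$ | $\rho^{-1/2}$ |

Section 2 proves exactness and the upper estimates, and treats a smoothing of (1). Section 3 gives a method that turns any policy into a feasible one, and deduces calmness from a condition on the data. Section 4 proves the lower estimates by examples and closes with some remarks.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the data and on $q,\theta$. The stochastic calculus we use is in [13].

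## 2. A square-root exact penalty function and its smoothing

By (A1) and Itô's formula, there is $\Lambda\ge1$ such that, for every policy and every $i$, the process $Y=g_i(X)$ satisfies

$$dY_t=\beta_t\,dt+\alpha_t\cdot dW_t,\qquad Y_0\le0,\qquad |Y_t|,\ |\beta_t|,\ |\alpha_t|^2\le\Lambda.\tag{3}$$

For such a process put

$$Y^*=\max_{t\le1}Y_t^+,\qquad J_t=\int_0^t(Y_s^+)^q\,ds,\qquad I=J_1+(Y_1^+)^q.$$

The first lemma is proved by the good-$\lambda$ method of Burkholder and Gundy; see [14].

**Lemma 2.1.** *If (3) holds and $q\ge0$, then $EY^*\le14\Lambda\,E\big[J_1^{1/(q+2)}\big]$.*

**Proof:** Fix $0<v\le\Lambda$. Let $a=v^2/(12\Lambda^2)$ and $O_t=\int_0^t1_{\{Y_s>v\}}ds$. Let $\tau$ be the first time at which $Y_t=2v$, $O_t=a$ or $t=1$. The Itô–Tanaka formula gives

$$
\begin{aligned}
E\big[((Y_\tau-v)^+)^2\big]&=E\int_0^\tau1_{\{Y>v\}}\big(2(Y-v)\beta+|\alpha|^2\big)dt\\
&\le3\Lambda^2EO_\tau\le\frac{v^2}4P(Y^*>v).
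\end{aligned}
$$

If $Y^*>2v$ and $O_1<a$, then $Y_\tau=2v$. If $O_1\ge a$, then $J_1\ge av^q$. Hence

$$P(Y^*>2v)\le\tfrac14P(Y^*>v)+P\big(12\Lambda^2J_1\ge v^{q+2}\big).$$

This also holds for $v>\Lambda$, since the left side is then zero. Integration over $v>0$ yields

$$\tfrac12EY^*\le\tfrac14EY^*+E\big[(12\Lambda^2J_1)^{1/(q+2)}\big].$$

The claim follows because $4\sqrt{12}<14$. □

**Lemma 2.2.** *If (3) holds and $q\ge0$, then*

$$\Xi_t=\big((Y_t^+)^{q+1}+(q+1)\Lambda J_t\big)^{1/(q+1)},\qquad0\le t\le1,$$

*is a bounded continuous submartingale. Moreover, $Y_t^+\le\Xi_t$ and $\Xi_1^{q+1}\le(q+1)\Lambda I$.*

**Proof:** For $z>0$ and $j\ge0$, let $N(z,j)=(z^{q+1}+(q+1)\Lambda j)^{1/(q+1)}$. Then

$$N_z=(z/N)^q\in[0,1],\qquad N_{zz}\ge0,\qquad N_j=\Lambda N^{-q}.$$

For $\eta>0$ put $z_t=Y_t^++\eta$ and $j_t=\int_0^t1_{\{Y_s>0\}}z_s^q\,ds$. By Tanaka's formula, $dz$ is the sum of $1_{\{Y>0\}}dY$ and the differential of a nondecreasing process. So $N(z_t,j_t)$ is the sum of a martingale, a nondecreasing process and

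$$\int_0^t1_{\{Y>0\}}(z/N)^q(\beta+\Lambda)\,ds,$$

which is also nondecreasing. Thus $N(z_t,j_t)$ is a submartingale, and we let $\eta\to0$ by bounded convergence. The two inequalities follow from the definition of $\Xi$ and from $Y_1^+\le\Lambda$. □

Write $V(\pi)=E\max_i\max_{t\le1}g_i^+(X_t)$ for the expected largest violation.

**Definition 2.1.** Problem (P) is *calm* with constant $\kappa>0$ if $f^*\le f(\pi)+\kappa V(\pi)$ for every policy $\pi$.

**Theorem 2.1.** *Let (A1) hold and let (P) be calm with constant $\kappa$. Let $q\ge0$, $0<\theta\le1$ and $\gamma=\theta(q+1)$.*

*(i) If $\theta\le1/(q+2)$, the penalty (2) is exact. For (1) one may take $\rho_0=14\kappa\Lambda$.*

*(ii) If $1/(q+2)<\theta\le1/(q+1)$, then $e_{q,\theta}(\rho)\le Ce^{-c\rho}$ for all $\rho>0$.*

*(iii) If $\theta>1/(q+1)$, then $e_{q,\theta}(\rho)\le C\rho^{-1/(\gamma-1)}$ for all $\rho>0$.*

*The constants depend only on $\kappa,\Lambda,m,q,\theta$.*

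**Proof:** Let $Y_i^*$ and $I_i$ correspond to $Y=g_i(X)$. Calmness gives

$$f^*-f(\pi)-\rho\Phi_{q,\theta}(\pi)\le\sum_{i=1}^m\big(\kappa EY_i^*-\rho E[I_i^\theta]\big).\tag{4}$$

We estimate one term and omit the index. Note that $I\le2\Lambda^q$.

(i) Lemma 2.1 gives $EY^*\le14\Lambda E[I^{1/(q+2)}]\le CE[I^\theta]$. So the term is nonpositive for large $\rho$. When $\theta=1/(q+2)$, it suffices that $\rho\ge14\kappa\Lambda$.

(ii) Lemma 2.2 gives $E\Xi_1\le C_0E[I^\theta]$ for a constant $C_0$. By Doob's inequality, $vP(Y^*\ge v)\le C_0E[I^\theta]$. Therefore

$$EY^*\le s+C_0\log(\Lambda/s)\,E[I^\theta],\qquad0<s\le\Lambda.$$

With $s=\Lambda e^{-\rho/(\kappa C_0)}$, the term in (4) is at most $\kappa s$.

(iii) Since $\gamma>1$, Doob's $L^\gamma$ inequality and Lemma 2.2 give

$$EY^*\le\frac{\gamma}{\gamma-1}\big(E[\Xi_1^\gamma]\big)^{1/\gamma}\le C\big(E[I^\theta]\big)^{1/\gamma}.$$

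The maximum of $\kappa Ct^{1/\gamma}-\rho t$ over $t\ge0$ is a constant multiple of $\rho^{-1/(\gamma-1)}$. □

**Remark.** Suppose that $\sigma^T\nabla g_i\equiv0$ for all $i$, as in a deterministic problem. Then $\Xi$ is nondecreasing, so $Y^*\le\Xi_1$ and the penalties in (ii) are exact as well. Their failure in Section 4 is therefore caused by the noise.

We next smooth (1) with the function introduced in [4],

$$p_\epsilon(t)=\begin{cases}t^{3/2}/(3\epsilon)&\text{if }0\le t<\epsilon,\\ t^{1/2}-\frac23\epsilon^{1/2}&\text{if }t\ge\epsilon,\end{cases}$$

which satisfies $0\le\sqrt t-p_\epsilon(t)\le\frac23\epsilon^{1/2}$. The map $h\mapsto p_\epsilon(\|h^+\|)$ is continuously differentiable on $L^2(\mu)$. Let

$$F(\pi,\rho,\epsilon)=f(\pi)+\rho\sum_{i=1}^mE\,p_\epsilon(\|g_i^+(X)\|).$$

The next estimate is a counterpart of [4, Theorem 2.3]. Here approximate feasibility is part of the conclusion.

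**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $\rho\ge28\kappa\Lambda$. Suppose that $\bar\pi$ minimizes $F(\cdot,\rho,\epsilon)$ to within $\delta\ge0$, and put $\Delta=\delta+\frac23m\rho\epsilon^{1/2}$. Then*

$$|f(\bar\pi)-f^*|\le\Delta,\qquad V(\bar\pi)\le\Delta/\kappa.$$

**Proof:** Let $\Phi=\Phi_{2,1/4}(\bar\pi)$. Comparison with feasible policies gives $f(\bar\pi)+\rho\Phi\le f^*+\Delta$. Calmness and Lemma 2.1 give

$$f^*-f(\bar\pi)\le\kappa V(\bar\pi)\le\rho\Phi/2.$$

Hence $\rho\Phi/2\le\Delta$, and both estimates follow. □

## 3. A feasibility restoration method

We now derive calmness from the following condition, which is of the type used by Ishii and Loreti [10].

**(A2)** There are $\nu>0$, a vector field $\xi\in C_b^2(R^n;R^n)$ and a Borel map $\hat u:K\to U$ such that, whenever $x\in K$ and $g_i(x)\ge-\nu$,

$$\sigma(x,\hat u(x))=0,\qquad b(x,\hat u(x))=\xi(x),\qquad\nabla g_i(x)\cdot\xi(x)\le-\nu.$$

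No convexity is required, and $K$ may have corners. The construction combines Soner's insertion of an inward control [15] with a discrete version of oblique reflection; compare [16].

Let $G=\max_ig_i$, and let $\varphi_s$ be the flow of $\xi$. The right derivative of $G(\varphi_s(z))$ is at most $-\nu$ whenever its value lies in $[-\nu,0]$. So, for all sufficiently small $h>0$,

$$G(z)=0\quad\Longrightarrow\quad-\nu\le G(\varphi_s(z))\le-\nu s,\qquad0\le s\le h.\tag{5}$$

**Algorithm I.**

Step 1: *Take a policy $\pi$ and a number $h>0$ satisfying (5). Set $Z_{0-}=x_0$.*

Step 2: *Let $Z$ follow $dZ=b(Z,u)dt+\sigma(Z,u)dW$ with the processes $u,W$ of $\pi$. At each time when $G(Z_{t-})=0$, set $Z_t=\varphi_h(Z_{t-})$. Call these times $\tau_1<\tau_2<\cdots$.*

Step 3: *Replace each jump by a pause of length $h$, during which the control $\hat u$ moves the state along $\xi$. Delay the remainder of the motion accordingly.*

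**Lemma 3.1.** *Under (A1) and (A2), Algorithm I defines a feasible policy $\tilde\pi$.*

**Proof:** By (5), $Z$ must travel a distance of at least $ch$ between consecutive jumps. Its continuous part has bounded coefficients, so the $\tau_j$ have no finite accumulation point. By construction, $Z$ stays in $K$. Put

$$L_t=h\,\#\{j\mid\tau_j\le t\},\qquad T(s)=\inf\{t\ge0\mid t+L_t>s\}.$$

Each $T(s)$ is a stopping time. The function $T$ is continuous. It is constant on the pauses $[\tau_j+(j-1)h,\tau_j+jh)$ and has slope one elsewhere.

Outside the pauses, set $(\tilde X_s,\tilde u_s)=(Z_{T(s)},u_{T(s)})$. On the $j$th pause, let $\tilde X$ follow the flow from $Z_{\tau_j-}$, and set $\tilde u=\hat u(\tilde X)$. Then $\tilde X$ is continuous and, by (5), stays in $K$.

Let $\chi$ be the indicator of the pauses, and let $W'$ be an independent Brownian motion on a product extension. By Lévy's theorem,

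$$\tilde W_s=W_{T(s)}+\int_0^s\chi\,dW'$$

is a Brownian motion for the augmented filtration generated by $\mathcal F_{T(s)}$ and $W'$. On the pauses we have $\sigma(\tilde X,\tilde u)=0$ and $b(\tilde X,\tilde u)=\xi(\tilde X)$. The time-change formula for stochastic integrals [13, Chapter V, §1] therefore gives

$$d\tilde X=b(\tilde X,\tilde u)\,ds+\sigma(\tilde X,\tilde u)\,d\tilde W.\qquad\square$$

Let $X$ be the state under $\pi$, and define

$$D_t=Z_t-X_t-L_t\xi(X_t),\qquad H_t=L_t+\sup_{s\le t}|D_s|.$$

Then $|Z_t-X_t|\le CH_t$.

**Lemma 3.2.** *Under (A1) and (A2), $E\min\{H_1,1\}\le C(h+V(\pi))$ for all sufficiently small $h$.*

**Proof:** The product rule gives

$$D_t=Q_t+\sum_{\tau_j\le t}\big[\varphi_h(Z_{\tau_j-})-Z_{\tau_j-}-h\xi(X_{\tau_j})\big],$$

where

$$Q_t=\int_0^t\big(b(Z,u)-b(X,u)\big)ds+\int_0^t\big(\sigma(Z,u)-\sigma(X,u)\big)dW-\int_0^tL_{s-}\,d\xi(X_s).$$

Since $\xi\in C_b^2$, the drift and diffusion coefficients of $Q$ at time $s$ are bounded by $CH_s$. Each term of the sum has norm at most

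$$Ch\big(h+|Z_{\tau_j-}-X_{\tau_j}|\big)\le ChH_t.$$

Thus, with $Q_t^*=\sup_{s\le t}|Q_s|$,

$$\sup_{s\le t}|D_s|\le Q_t^*+CH_t^2.\tag{6}$$

Suppose that $L_t>0$, and let $\tau$ be the last jump time in $[0,t]$. Put $z=Z_{\tau-}$ and choose $i$ with $g_i(z)=0$. We have

$$z-X_\tau=L_{\tau-}\xi(z)+D_{\tau-}+L_{\tau-}\big(\xi(X_\tau)-\xi(z)\big).$$

Taylor's formula at $z$ and (A2) give

$$g_i(X_\tau)\ge\nu L_{\tau-}-C|D_{\tau-}|-CH_t^2.\tag{7}$$

Let $\Gamma=\max_{t\le1}G^+(X_t)$, so that $E\Gamma=V(\pi)$. Since $L_t=L_{\tau-}+h$, inequalities (6) and (7) yield a constant $C_1\ge1$ with

$$H_t\le C_1\big(h+\Gamma+Q_t^*+H_t^2\big),\qquad t\le1.\tag{8}$$

When $L_t=0$, this follows from (6) alone.

Let $r=1/(4C_1)$, $\bar\tau=1\wedge\inf\{t\mid H_t\ge r\}$ and $\bar H_t=H_{t\wedge\bar\tau}$. The jumps of $H$ are at most $Ch$, so $\bar H\le2r$ for small $h$. The quadratic term in (8) can then be absorbed:

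$$\bar H_t\le2C_1\big(h+\Gamma+Q^*_{t\wedge\bar\tau}\big).$$

The Burkholder–Davis–Gundy inequality and the monotonicity of $\bar H$ give

$$EQ^*_{t\wedge\bar\tau}\le CE\left[\Big(\bar H_t\int_0^t\bar H_s\,ds\Big)^{1/2}\right]\le\frac{E\bar H_t}{4C_1}+C\int_0^tE\bar H_s\,ds.$$

By Gronwall's inequality, $E\bar H_1\le C(h+V(\pi))$. Finally, $\min\{H_1,1\}\le\bar H_1/r$. □

**Theorem 3.1.** *Under (A1) and (A2) there is $\kappa>0$, independent of $x_0\in K$, such that every policy $\pi$ admits a feasible policy $\tilde\pi$ with*

$$|f(\tilde\pi)-f(\pi)|\le\kappa V(\pi).$$

*In particular, (P) is calm.*

**Proof:** If $V(\pi)=0$, take $\tilde\pi=\pi$. Otherwise apply Algorithm I with a small $h\le V(\pi)$.

The pauses occupy a time $1-T(1)\le L_1$ in $[0,1]$. The cost accumulated outside them is $\int_0^{T(1)}\ell(Z,u)\,dt$. Since $\ell$ is bounded and Lipschitz in $x$,

$$\Big|\int_0^1\ell(\tilde X,\tilde u)\,ds-\int_0^1\ell(X,u)\,dt\Big|\le C\min\{H_1,1\}.$$

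Now take expectations and use Lemma 3.2. □

**Corollary 3.1.** *Under (A1) and (A2), the conclusions of Theorems 2.1 and 2.2 hold with constants independent of $x_0\in K$. In particular, one parameter $\rho$ makes (1) exact for all initial states in $K$.*

## 4. Examples

In this section we show that every part of Theorem 2.1 is sharp. We construct diffusions that cannot lower the mean of a certain Lipschitz function inside a half-space, but can lower it at every scale outside. The gains add up to a logarithm, much as in Ornstein's non-inequality [17].

Let $B$ be the symmetric $3\times3$ matrix with $\operatorname{tr}(BD^2)=\partial_3^2+2\partial_1\partial_3$. "Homogeneous" means positively homogeneous of degree one unless another degree is stated.

**Lemma 4.1.** *There are $\eta,c>0$, a homogeneous Lipschitz function $\psi:R^3\to R$ and a locally Lipschitz function $a:\{x_3>0\}\to[-1,1]$ with the following properties. The function $\psi$ is smooth on each closed half-space $\{\pm x_3\ge0\}$ away from the origin. The matrices $A_u=\mathrm{Id}+\eta uB$, $|u|\le1$, have eigenvalues in $[1/2,2]$, and*

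$$\operatorname{tr}(A_uD^2\psi(x))\ge0\qquad\text{for }x_3<0,\ |u|\le1,\tag{9}$$

$$\operatorname{tr}(A_{a(x)}D^2\psi(x))\le-c/|x|\qquad\text{for }x_3>0.\tag{10}$$

**Proof:** Let $\Sigma$ be the closed upper unit hemisphere, and write

$$\langle h\rangle=\int_\Sigma hx_3\Big/\int_\Sigma x_3,\qquad\mathcal B^\pm=\partial_3^2\pm2\partial_1\partial_3.$$

We first find a real homogeneous harmonic function $w_0$ on the upper half-space, smooth on $\Sigma$, with

$$\langle|\mathcal B^+w_0|\rangle>\langle|\mathcal B^-w_0|\rangle.\tag{11}$$

Put $r=|x|$ and $\zeta=(x_1+\mathrm ix_2)/(r+x_3)$. This is the stereographic coordinate of $x/r$, and it maps $\Sigma$ onto the closed unit disc. Each $\zeta^k$ is harmonic and homogeneous of degree zero. Differentiation gives

$$\partial_3\zeta=-\zeta/r,\qquad2\partial_1\zeta=(1-\zeta^2)/r.$$

The classical functions $P_k=(kr+x_3)\zeta^k$ therefore satisfy

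$$\Delta P_k=2k\zeta^k/r+2\partial_3\zeta^k=0,\qquad\partial_3P_k=(1-k^2)\zeta^k.$$

For $w=P_3/24-P_2/6$ we get $\partial_3w=\zeta^2/2-\zeta^3/3$. Hence

$$|\mathcal B^\pm w|=|\zeta|\,|1-\zeta|\,|1-\zeta^2\mp\zeta|\qquad\text{on }\Sigma.$$

The function $d(\zeta)=|1-\zeta^2-\zeta|-|1-\zeta^2+\zeta|$ is odd. In the open disc it has the sign of $-\operatorname{Re}\zeta$, because

$$|1-\zeta^2-\zeta|^2-|1-\zeta^2+\zeta|^2=-4(1-|\zeta|^2)\operatorname{Re}\zeta.$$

The difference $|1-\zeta|-|1+\zeta|$ has the same sign. The mean $\langle\cdot\rangle$ is invariant under $\zeta\mapsto-\zeta$, so

$$\langle|\mathcal B^+w|-|\mathcal B^-w|\rangle=\tfrac12\big\langle|\zeta|\,(|1-\zeta|-|1+\zeta|)\,d(\zeta)\big\rangle>0.$$

For a complex number $z$, the average of $|\operatorname{Re}(e^{\mathrm it}z)|$ over $t\in[0,2\pi]$ is a fixed positive multiple of $|z|$. Thus (11) holds for $w_0=\operatorname{Re}(e^{\mathrm it}w)$ with a suitable $t$.

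We next correct $w_0$ differently on the two sides. Let $m_\pm=|\mathcal B^\pm w_0|$ on $\Sigma$, and write $\langle m_\pm\rangle=\lambda\pm4\delta$ with $\delta>0$. Choose smooth functions $s_\pm$ on $\Sigma$ with $|s_\pm-m_\pm|\le\delta$ and $\langle s_\pm\rangle=\langle m_\pm\rangle$.

The function $x_3$ is the first Dirichlet eigenfunction of the spherical Laplacian $-\Delta_\Sigma$, and its eigenvalue $2$ is simple. By the Fredholm alternative and elliptic regularity [18, Chapter 8], there are smooth functions $k_\pm$ on $\Sigma$, zero on the equator, with

$$(\Delta_\Sigma+2)k_\pm=s_\pm-\langle s_\pm\rangle.$$

The homogeneous functions $w_\pm(x)=r\big(k_\pm(x/r)+\lambda/2\big)$ agree on $\{x_3=0\}$. On $\Sigma$ they satisfy $\Delta w_\pm=s_\pm\mp4\delta$, and so

$$\Delta w_+\le m_+-3\delta,\qquad\Delta w_-\ge m_-+3\delta.\tag{12}$$

With $\bar x=(x_1,x_2,-x_3)$, define

$$\psi(x)=\begin{cases}w_0(x)+\eta w_+(x)&\text{if }x_3\ge0,\\ w_0(\bar x)+\eta w_-(\bar x)&\text{if }x_3\le0.\end{cases}$$

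This function is homogeneous and Lipschitz. It suffices to check (9) and (10) for $r=1$. If $x_3<0$, then (12) gives

$$\operatorname{tr}(A_uD^2\psi(x))=\eta\big(\Delta w_-+u\mathcal B^-w_0\big)(\bar x)+O(\eta^2)\ge3\eta\delta-C\eta^2.$$

If $x_3>0$, let $a(x)$ be the projection of $-r\mathcal B^+w_0(x)/\delta$ onto $[-1,1]$. Then $a\mathcal B^+w_0\le-m_++\delta$ on $\Sigma$, and

$$\operatorname{tr}(A_{a(x)}D^2\psi(x))=\eta\big(\Delta w_++a\mathcal B^+w_0\big)(x)+O(\eta^2)\le-2\eta\delta+C\eta^2.$$

Any sufficiently small $\eta>0$ has the required properties. □

Consider the following system in $R^3$, with $X_0=0$ and $u\in[-1,1]\cup\{2,3\}$:

$$dX=\begin{cases}A_u^{1/2}\,dW&\text{if }|u|\le1,\\0&\text{if }u=2,\\-e_3\,dt&\text{if }u=3.\end{cases}\tag{13}$$

Here $e_3=(0,0,1)$. Write $X^{(3)}$ for the third coordinate of $X$, and let $M$ be a Lipschitz constant of $\psi$.

**Lemma 4.2.** *(a) Every policy for (13) with $X^{(3)}\le0$ on $[0,1]$ satisfies*

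$$E\psi(X_1)+ME\int_0^11_{\{u_t=3\}}dt\ge0.$$

*(b) Let $q\ge0$, $1/(q+2)<\theta\le1$ and $\gamma=\theta(q+1)$. Let $0<R\le1/8$, let $N\ge1$ be an integer, and put $v=2^{-N}R$. There are a policy with $|X|\le R$ and a stopping time $S\le1/4$, after which $u=2$ and $X^{(3)}\le0$, such that*

$$ES\le8v,\qquad E\psi(X_1)\le v(C-cN),\tag{14}$$

$$E\left[\Big(\int\big((X_t^{(3)})^+\big)^qd\mu\Big)^\theta\right]\le CvR^{\gamma-1}.\tag{15}$$

*The constants do not depend on $R$ or $N$.*

**Proof:** (a) Apply Itô's formula to $\psi(X_t-\epsilon e_3)$. Use (9) and $|\partial_3\psi|\le M$, and let $\epsilon\downarrow0$.

(b) We first define an auxiliary process $Z$, with third coordinate $y$. It starts at $0$ and uses the control $u=0$ until the first time $\tau_v$ at which $|Z|=v$. It then uses $u=a(Z)$ for as long as $y>0$ and $|Z|<R$. The coefficients are bounded and locally Lipschitz in this open half-ball, so $Z$ is well defined and continuous up to its exit time. For $v\le w\le R$ put

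$$\tau_w=\inf\{t\ge\tau_v\mid y_t\le0\text{ or }|Z_t|=w\},\qquad\tau=\tau_R.$$

The first phase is a Brownian motion, so $E\tau_v=v^2/3$ and $Ey_{\tau_v}^+=v/4$. If $y_{\tau_v}>0$, then on $[\tau_v,\tau_w]$ the process $y$ is a martingale with values in $[0,w]$ and quadratic variation rate at least $1/2$. Hence $\tau_w$ is almost surely finite, $Ey^+_{\tau_w}=v/4$, and

$$E(\tau_w-\tau_v)\le2E\big[(y^+_{\tau_w})^2\big]\le vw/2.$$

Also $E|Z_{\tau_w}|^2\le6E\tau_w$. It follows that

$$E\tau_w\le vw,\qquad P(|Z_{\tau_w}|=w)\le6v/w.\tag{16}$$

The function $x_3\log(R/|x|)$ extends continuously to the closed half-ball and vanishes on its boundary. Its Hessian has norm at most $C/|x|$. Itô's formula, applied on compact subsets exhausting the open half-ball, gives

$$\frac v4\log\frac Rv\le CE\int_{\tau_v}^{\tau}\frac{dt}{|Z_t|}.$$

Applying the same argument to $\psi$ and using (10), we obtain

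$$E\psi(Z_\tau)\le Mv-cE\int_{\tau_v}^{\tau}\frac{dt}{|Z_t|}\le v(C-cN).\tag{17}$$

The required policy follows $Z$ until $\tau'=\tau\wedge\frac18$. It then uses $u=3$ for a time $y^+_{\tau'}$, and uses $u=2$ from $S=\tau'+y^+_{\tau'}\le1/4$ onwards. Let

$$\mathcal E=\{|Z_\tau|=R\}\cup\{\tau>1/8\}.$$

By (16), $P(\mathcal E)\le6v/R+8vR\le7v/R$. Outside $\mathcal E$ we have $S=\tau$ and $X_1=Z_\tau$. Therefore

$$ES\le E\tau+RP(\mathcal E)\le8v,\qquad E\psi(X_1)\le E\psi(Z_\tau)+2MRP(\mathcal E).$$

Together with (17), this proves (14).

For (15), let $w_j=2^jv$, $0\le j\le N$. Let $\mathcal E_j$ be the event that $j$ is the least index with $\tau=\tau_{w_j}$. For $j\ge1$, this event implies $|Z_{\tau_{w_{j-1}}}|=w_{j-1}$. So $P(\mathcal E_j)\le12v/w_j$, and this bound is trivial for $j=0$.

On $\mathcal E_j$, the integral in (15) is at most $w_j^q\tau_{w_j}+R^{q+1}1_{\mathcal E}$. By subadditivity of $t^\theta$, Hölder's inequality and (16), the left side of (15) is at most

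$$\sum_{j=0}^Nw_j^{q\theta}(vw_j)^\theta\Big(\frac{12v}{w_j}\Big)^{1-\theta}+7vR^{\gamma-1}\le12v\sum_{j=0}^Nw_j^{\theta(q+2)-1}+7vR^{\gamma-1}.$$

Since $\theta(q+2)>1$, the last sum is at most $CR^{\theta(q+2)-1}\le CR^{\gamma-1}$. □

We now attach costs to (13) in two ways. In both examples we verify (A1), (A2), the equality $f^*=0$, and the existence, for all $q,\theta,R,N$ as in Lemma 4.2(b), of a policy with

$$f(\pi)\le v(C-cN),\qquad\Phi_{q,\theta}(\pi)\le CvR^{\gamma-1}.\tag{18}$$

*Example 4.1.* Take the system (13) with the single constraint $g(x)=\arctan x_3\le0$. Condition (A2) holds with $\hat u=3$, $\xi=-e_3$ and $\nu=1/2$.

Let $\psi_1$ be the product of $\psi$ and a smooth compactly supported function equal to one for $|x|\le2$. Put

$$\ell(x,u)=\psi_1(x)+\ell_1(x,u),\qquad\ell_1(x,u)=M_1\big(\min\{1,(2|x|-1)^+\}+1_{\{u=3\}}\big).$$

Then (A1) holds. By (9), for large $M_1$ the generator of (13) applied to $\psi_1$ is at least $-\ell_1$ on $\{x_3<0\}$.

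As in Lemma 4.2(a), every feasible policy satisfies $E\psi_1(X_t)\ge-E\int_0^1\ell_1\,ds$ for $t\le1$. Hence its cost is nonnegative. The control $u\equiv2$ has cost zero, so $f^*=0$.

The policy of Lemma 4.2(b) has $f\le E\psi(X_1)+CES$, and $g^+\le x_3^+$. This gives (18).

The cost in Example 4.1 is only Lipschitz. The next example shows that smoothness of the data does not improve the worst case.

*Example 4.2.* Let $\omega:R^2\to R^3$ be a smooth map, $2\pi$-periodic in each variable, whose image is the closed lower unit hemisphere. For instance, take the point with latitude $-\frac\pi2\sin^2\alpha_1$ and longitude $\alpha_2$. Then $\psi\circ\omega$ is smooth. Let $\chi_1,\chi_2\ge0$ be smooth functions of integral one, supported in $(1/4,1/2)$ and $(1/2,3/4)$ respectively.

Add to (13) the states $(t,\alpha,p,s)\in R\times R^2\times R^3\times R$, all starting at zero, with

$$\dot t=1,\qquad\dot\alpha=\chi_1(t)u',\qquad\dot p=\chi_2(t)u''\omega(\alpha),\qquad\dot s=u'''.$$

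The new controls are $u'\in[0,2\pi]^2$, $u''\in[0,1]$ and $u'''\in[0,3]$. The cost is

$$\ell=\chi_2(t)u''\psi(\omega(\alpha))+2Mu'''+M1_{\{u=3\}},$$

and the seven constraints are

$$\arctan x_3\le0,\qquad\arctan\big(\pm(x_j-p_j)-s+t-1\big)\le0,\quad j=1,2,3.$$

All data are bounded and $C^\infty$ in the state, with bounded derivatives. Under the control $(u,u',u'',u''')=(3,0,0,3)$, the noise vanishes, the drift is constant, and each argument of $\arctan$ decreases at rate at least one. So (A2) holds with $\nu=1/2$.

The state $\alpha$ is constant while $p$ moves. By homogeneity, the first term of $\ell$ therefore integrates to $\psi(p(1))$. Feasibility at time one gives $|X_1-p(1)|\le2s(1)$. Hence every feasible policy satisfies

$$f\ge E\psi(X_1)+ME\int_0^11_{\{u_t=3\}}dt\ge0$$

by Lemma 4.2(a). The constant control $(2,0,0,0)$ is feasible and has cost zero, so $f^*=0$.

Now use the policy of Lemma 4.2(b), with $u'''=0$. At time $1/4$, choose constant values of $u'$ and $u''$ as Borel functions of $X_{1/4}$, so that $p(3/4)=X_{1/4}=X_1$. The six new constraints hold, because $|X-p|\le1/8$ up to time $3/4$ and $X=p$ afterwards. Moreover, $f\le E\psi(X_1)+MES$. This gives (18).

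**Theorem 4.1.** *Examples 4.1 and 4.2 satisfy (A1) and (A2). In each of them, for every $q\ge0$ and $1/(q+2)<\theta\le1$, there are $c,C>0$ such that, for all $\rho\ge1$,*

$$e_{q,\theta}(\rho)\ge\begin{cases}c\,e^{-C\rho}&\text{if }\theta\le1/(q+1),\\ c\,\rho^{-1/(\theta(q+1)-1)}&\text{if }\theta>1/(q+1).\end{cases}$$

**Proof:** By (18) and $f^*=0$,

$$e_{q,\theta}(\rho)\ge2^{-N}R\,\big(cN-C-C\rho R^{\gamma-1}\big).$$

Let $N$ be the least positive integer for which the expression in parentheses is at least one. Then $N\le C(1+\rho R^{\gamma-1})$ and $e_{q,\theta}(\rho)\ge2^{-N}R$.

For the first estimate take $R=1/8$. For the second take $R=\frac18\rho^{-1/(\gamma-1)}$, which keeps $N$ bounded. □

**Corollary 4.1.** *Let $q\ge0$ and $0<\theta\le1$. The penalty (2) is exact for every problem satisfying (A1) and (A2) if and only if $\theta\le1/(q+2)$. The same is true with calmness in place of (A2).*

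*Moreover, in either example let $\phi(x,u)\ge0$ be any bounded Borel function that vanishes for $x\in K$. Then*

$$\inf_\pi\Big\{f(\pi)+\rho E\int_0^1\phi(X_t,u_t)\,dt\Big\}<f^*\qquad\text{for every }\rho>0.$$

**Proof:** The first part combines Theorems 2.1, 3.1 and 4.1. For the second, the expectation is at most $(\sup\phi)\,\Phi_{0,1}(\pi)$. The function $e_{0,1}$ is nonincreasing, and it is positive for all large arguments by Theorem 4.1. Hence it is positive everywhere. □

Thus, in the class studied here, the position of the square root matters. Applied to the $L^2$ norm of the violation along each path, it gives an exact penalty, and no higher power in the family (2) does so for all problems. Applied at each time separately, it leaves a worst-case error of order $\rho^{-2}$. The exact version is still a Markovian control problem without state constraints, once the $m$ integrals $\int_0^tg_i^+(X_s)^2ds$ are added to the state.

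Finally, we note the limits of these results. The lower estimates concern the worst case, and a particular problem may have an exact running penalty. Condition (A2) requires that all the noise can be switched off near the boundary. If only its normal component can be removed, Theorem 2.1 still applies to calm problems, but calmness has to be checked separately. Theorem 2.2 concerns approximate global minimizers and does not address how to compute them.
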